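# The Implicit Delta Method with Surplus Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit delta method (IDM) of Kallus and McInerney obtains a standard error from the change in an evaluation when that evaluation is added to the training objective. Its guarantee assumes an invertible Fisher information, under which it agrees with the ordinary delta method. We ask what it measures when a network is wider than the truth requires, and we answer for linear networks of any depth with Gaussian noise. The surplus units fit noise, and the IDM variance has a random limit. Yet the mean of that limit is exactly the asymptotic variance, while the delta method's is too small and a perturbation bootstrap's is too large. With $p\to\infty$ outputs and comparably many inputs, IDM intervals have at least nominal coverage for every linear evaluation and every surplus, once the signal is of larger order than $p^{2/3}$. This exponent is sharp. If the surplus grows, coverage is exact, and for incoherent evaluations no signal condition is needed. In the same setting, the delta method's 95% interval can have coverage 83%.

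## 1 Introduction

This paper studies confidence intervals for evaluations of a model that has more hidden units than it needs. A retailer might predict demand for many products from many features through a 64-dimensional embedding, when five dimensions would do, and want an interval for one forecast. An economist might keep a generous number of principal components of a panel, because weak factors are hard to count, and want an interval for one denoised entry.

In both cases the extra dimensions are fitted to noise and contribute to the error at first order. The truth is a singular point of the model, so no reparametrization restores the classical theory.

Kallus and McInerney [11] introduced the IDM as an inexpensive way to reproduce the delta method. Their theorems assume an invertible Fisher information, while their experiments use networks with many hidden units. When width is in surplus, do the two methods still agree? If not, which is right?

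For linear networks they disagree, and the implicit method is the one that remains valid. The delta method counts the directions in which the fitted model can move. Refitting also registers how easily it moves, and a unit fitted to noise moves easily because other directions fit almost as well. We prove that this extra response equals, on average, the extra variance due to overfitting. We then prove coverage in large networks, including cases where the error is not asymptotically normal and the variance estimate is not consistent.

## 2 Problem Set Up and the Delta Method

We observe $y_i=B_0x_i+\varepsilon_i$ for $i\le n$. The inputs $x_i\in\mathbb R^q$ are fixed, $\Gamma=\sum_ix_ix_i^\top\succ0$, and the $\varepsilon_i\sim\mathcal N(0,I_p)$ are independent. We fit a linear network $B(\theta)=\theta_L\cdots\theta_1$ whose narrowest layer has width $r$. Unless stated otherwise,
$$r_0:=\operatorname{rank}B_0<r<\min(p,q).$$
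Write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. Up to a constant, the log likelihood is $-\frac12|Y-B(\theta)\Gamma^{1/2}|^2$, where
$$Y=\sum_iy_ix_i^\top\Gamma^{-1/2}=M+G,\qquad M=B_0\Gamma^{1/2},$$
and $G$ has iid standard normal entries. The fit is therefore $\Pi_rY$, the rank-$r$ truncated singular value decomposition (SVD). Taking $\Gamma=I$ gives matrix denoising by principal components.

For an evaluation $\psi$ with true value $\psi_0$, let $\hat\psi(\lambda)$ be its value at a global maximizer of the log likelihood plus $\lambda\psi$. Put $\hat\psi=\hat\psi(0)$. The infinitesimal and finite-difference estimates of [11] are
$$\hat V^{\rm IIDM}=\hat\psi'(0),\qquad \hat V^{\rm FDIDM}=\frac{\hat\psi(\lambda)-\hat\psi}{\lambda}.$$
A variance estimate $\hat V$ gives the level-$\beta$ interval
$$\hat\psi\pm z\hat V^{1/2},\qquad z=\Phi^{-1}((1+\beta)/2).\tag{1}$$

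An evaluation is *linear* if $\psi(\theta)=\langle A,B(\theta)\Gamma^{1/2}\rangle$ for some $A\ne0$. Predictions, contrasts and average predictions are linear. In that case, with $J=J_r(Y)$ the derivative of $\Pi_r$ at $Y$,
$$\hat\psi(\lambda)=\langle A,\Pi_r(Y+\lambda A)\rangle,\qquad \hat V^{\rm IIDM}=\langle A,JA\rangle.$$

The total Fisher information $I_n$ is singular, so the delta method uses its pseudoinverse:
$$\hat V^{\rm Delta}=\nabla\psi(\hat\theta)^\top I_n(\hat\theta)^+\nabla\psi(\hat\theta)=|\mathcal PA|^2.$$
Here $\mathcal P$ projects onto the tangent space of the rank-$r$ matrices at $\Pi_rY$, which variations of the first and last layers already span. We also compare with the perturbation bootstrap. Its estimate $\hat V^{\rm Boot}$ is the conditional variance of $\hat\psi$ after fresh $\mathcal N(0,I_p)$ noise is added to each observed response.

Rotate coordinates so that $M=\operatorname{diag}(S,0)$ with $S$ of size $r_0\times r_0$. Let $s$ be the smallest singular value of $S$, with $s=\infty$ if $r_0=0$. Split matrices into corresponding blocks $A_{11},A_{12},A_{21},A_{22}$. Let $A_T$ be $A$ with $A_{22}$ set to zero. The surplus width is $k=r-r_0$, and $A_{22}$ has size $P\times Q$, where $P=p-r_0$ and $Q=q-r_0$. Define
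$$\kappa=\frac{\mathbb E|\Pi_kG_{22}|^2}{PQ},\qquad \kappa_{\rm D}=\frac{k(P+Q-k)}{PQ},\qquad V_\star=|A_T|^2+\kappa|A_{22}|^2.$$

## 3 The Implicit Delta Method with Surplus Width

We begin with a fixed architecture and a general smooth evaluation.

**Theorem 1.** *Fix $p,q,r,B_0$ and let $\Gamma/n\to\Gamma_0\succ0$. Let $\psi(\theta)=\varphi(B(\theta))$, where $\varphi$ has a bounded continuous gradient. Put $A=\nabla\varphi(B_0)\Gamma_0^{-1/2}$, with blocks taken relative to $B_0\Gamma_0^{1/2}$. Let $\hat V$ be $\hat V^{\rm IIDM}$, or $\hat V^{\rm FDIDM}$ with $0<\lambda=o(\sqrt n)$. Then $(\sqrt n(\hat\psi-\psi_0),\,n\hat V)\rightsquigarrow(X_\infty,V_\infty)$, where*
$$X_\infty=\langle A_T,G\rangle+\langle A_{22},\Pi_kG_{22}\rangle,\qquad V_\infty=|A_T|^2+\langle A_{22},J_k(G_{22})A_{22}\rangle.$$
*The variable $V_\infty$ is unbounded unless $A_{22}=0$, but always $\mathbb EX_\infty=0$ and*
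$$\mathbb EV_\infty=\operatorname{Var}X_\infty=V_\star.$$
*The weak limits of $n\hat V^{\rm Delta}$ and $n\hat V^{\rm Boot}$ have means $|A_T|^2+\kappa_{\rm D}|A_{22}|^2$ and $|A_T|^2+\kappa_{\rm B}|A_{22}|^2$, where*
$$\kappa_{\rm D}<\kappa<\tfrac14\kappa(7-3\kappa)\le\kappa_{\rm B}.$$

Thus, whenever the surplus affects the evaluation, only the IDM is centered at the right variance among the three methods.

**Remark 1 (The range of $\lambda$).** Regular models allow any $\lambda=o(n)$ [11]. That range shrinks here. For linear $\psi$, $\sqrt n\ll\lambda\ll n$ and $\sigma_k(A_{22})>\sigma_{k+1}(A_{22})$, the proof gives $n\hat V^{\rm FDIDM}\to_p|A_T|^2+|\Pi_kA_{22}|^2$, which in general differs from $V_\star$.

### 3.1 Extension to Large Networks

An unbiased variance estimate need not give a valid interval. Our main result shows that in large networks it does.

In Theorems 2 and 3, $p,q\to\infty$ with $p/q$ bounded away from zero and infinity, and $r_0$ is fixed. The sample size, design, width, truth and linear evaluation may all vary with $p$. The estimate $\hat V$ is $\hat V^{\rm IIDM}$, or $\hat V^{\rm FDIDM}$ with $0<\lambda=O(1/|A|)$. The quantity $|A|$ is known: it is the standard error of unrestricted least squares.

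**Theorem 2.** *Suppose $s/p^{2/3}\to\infty$ or, more generally,*
$$s/\sqrt p\to\infty\quad\text{and}\quad p^2s^{-3}|A_{11}|=o(V_\star^{1/2}).\tag{S}$$
*Then, for every $\beta\in(0,1)$,*
$$\liminf\ \mathbb P\big(|\hat\psi-\psi_0|\le z\hat V^{1/2}\big)\ge\beta.$$
*If also $r\to\infty$, then*
$$\frac{\hat\psi-\psi_0}{\hat V^{1/2}}\rightsquigarrow\mathcal N(0,1),\qquad \frac{\hat V}{V_\star}\to_p1,\qquad \hat V^{\rm Delta}=|A_T|^2+\kappa_{\rm D}|A_{22}|^2+o_p(V_\star).\tag{2}$$

When $s\gg p^{2/3}$, the guarantee is uniform over all linear evaluations and all widths from $r_0+1$ to $\min(p,q)-1$. It needs no incoherence and no bound on the condition number of $S$. If $\Gamma\asymp nI$ and the nonzero singular values of $B_0$ are of order one, the requirement is $n\gg p^{4/3}$.

For bounded surplus, the error behaves like a Gaussian variable plus a Gaussian bilinear form, and $\hat V/V_\star$ can remain random. Coverage then comes from an exact inequality for the studentized form, Lemma 2 below.

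### 3.2 Handling Weak Signals

Surplus width is most useful when the true rank cannot be detected. For evaluations that are not aligned with the truth, a growing surplus removes the signal condition altogether.

**Theorem 3.** *Suppose*
$$r\to\infty\quad\text{and}\quad p|A_{11}|^2+|A_{12}|^2+|A_{21}|^2=o(V_\star).\tag{W}$$
*Then (2) holds, whatever the singular values of $M$.*

### 3.3 Sharpness

Neither the exponent $2/3$ nor the assumption $r>r_0$ can be dropped from the uniform guarantee.

**Theorem 4.** *Let $M=se_1e_1^\top$ and use $\hat V^{\rm IIDM}$ in (1).*

*(a) If $p=q\to\infty$, $2\le r\le p/4$, $\sqrt p\ll s\ll p^{2/3}$ and $A=e_1e_1^\top$, then the coverage tends to zero.*

*(b) Let $r=r_0=1$ and fix $p,q\ge2$. For every sufficiently large $s$, there is a rank-one $A$ whose 95% interval has coverage below 92%.*

So a network of exactly the right width does not give uniformly valid intervals, however strong the signal. In large networks, one extra unit does.

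## 4 Alternatives for Uncertainty Quantification and Related Work

**Variance from regularization.** The guarantees of [11] concern regular models of fixed dimension. The sequel [13] identifies the same derivative with a linearized Laplace variance, assuming an invertible precision matrix. Neither treats coverage at a singular truth.

**Inference for low-rank matrices.** The entrywise and linear-form intervals of [5, 6, 21] generally rely on a known or consistently estimated rank and on a signal separated from the noise. Overestimated rank is studied in [2, 17].

The closest results are [7] and [12]. Choi, Kwon and Liao [7] construct a debiased estimator for block averages that tolerates overestimation. They need a bounded working rank, incoherence, weighting matrices independent of the noise, and a signal above $\sqrt p\log p$. Liao, Tong, Wang and Xiu [12] analyze ordinary principal components with bounded surplus and diverging signal-to-noise ratio. Their inference concerns a regression coefficient on which the extra components have no first-order effect.

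Our results apply to the unmodified fit, at any surplus, when the extra components do have a first-order effect. Theorem 2 needs no incoherence and Theorem 3 needs no signal strength. The cited papers allow more general noise, and several allow missing entries.

**Degrees of freedom.** Measuring complexity by sensitivity to the responses goes back to Stein's lemma and to Ye [22]. The derivative and divergence of $\Pi_r$ come from [4, 18], where the divergence is seen to exceed the parameter count. Hansen [9] proved that Stein's lemma applies to $\Pi_r$. For projections onto convex cones, the relation between divergence and risk appears in [16]. The identity $\mathbb EV_\infty=V_\star$ is a short consequence of these ideas and symmetry. Most of the new work lies in the coverage results.

**Singular Wald statistics.** Drton and Xiao [8] and Pillai and Meng [19] study Wald statistics at singular points. Lemma 2 extends the bound implied by Shepp's identity [20] for one Gaussian product to arbitrary bilinear forms. Theorem 4(b) is an instance of the known failure of delta-method intervals near a degenerate product of means; see [3].

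## 5 Examples

The numbers in this section are evaluated from the limit formulas.

### 5.1 An Entry of a Noisy Low-Rank Matrix

Take $\Gamma=I$ and $\psi_0=M_{ij}$ in the original coordinates. Suppose row $i$ and column $j$ have leverage $O(1/p)$ in the singular subspaces of $M$. The left side of the second condition in (W) is then $O(1/p)$, while $V_\star\asymp r/p$. Hence any $r\to\infty$, however slow, gives an asymptotically exact interval of length of order $\sqrt{r/p}$. The factors may be strong, critical or undetectable.

If also $r=o(p)$ and $q/p\to\gamma$, then $\kappa_{\rm D}/\kappa\to(1+\gamma)/(1+\sqrt\gamma)^2$. The limiting coverage of nominal 95% intervals is as follows.

| | $\gamma=1$ | $\gamma=1/4$ | $\gamma=1/100$ |
|---|---|---|---|
| IDM | 95.0% | 95.0% | 95.0% |
| Delta method | 83.4% | 85.6% | 92.7% |

### 5.2 A Single Surplus Unit

Take $B_0=0$, $r=1$, $p=q\to\infty$ and a rank-one $A$. By (16) below, the standardized error tends to $gh$, a product of independent standard normals. The IDM statistic tends to $\sqrt2gh/\sqrt{g^2+h^2}$, which is $\mathcal N(0,1/2)$ by [20]. The coverage is 99.4%, so the inequality in Theorem 2 can be strict.

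## 6 Discussion, Limitations, and Conclusions

The IDM was proposed to save computation. In linear networks with surplus width it also has a statistical advantage, because refitting captures curvature that the Fisher information omits.

The proofs use Gaussian noise of known variance and global maximizers. The coverage theorems need linear evaluations, bounded true rank and comparable dimensions. In fixed dimension we prove unbiasedness of the limit, not coverage. We make no claim for nonlinear networks, where the fit can jump between local optima and Stein's identity can acquire an extra term [10].

# Supplementary Materials

Section A.1 collects tools and A.2 proves Theorem 1. Section A.3 proves two lemmas, A.4 proves Theorems 2 and 3, and A.5 proves Theorem 4.

## A Omitted Proofs

Assume $p\ge q$, transposing $Y$ and $A$ if necessary. Constants $C,c>0$ may depend on $r_0$ and the bounds on $p/q$.

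### A.1 Preliminaries

**The derivative.** Let $\sigma_1\ge\dots\ge\sigma_q$ be the singular values of $Y$, and let $a_{ij}$ be the entries of $A$ in the singular bases of $Y$. Set $\sigma_j=a_{ij}=0$ for $j>q$. Where $\sigma_r>\sigma_{r+1}$, the map $\Pi_r$ is smooth, and differentiating the SVD [4] gives
$$\langle A,JA\rangle=\sum_{i,j\le r}a_{ij}^2+\sum_{i\le r<j\le p}\frac{\sigma_i^2(a_{ij}^2+a_{ji}^2)+2\sigma_i\sigma_ja_{ij}a_{ji}}{\sigma_i^2-\sigma_j^2}.\tag{3}$$
The operator $J$ is symmetric. Its nonzero eigenvalues are $1$, with multiplicity $r^2+r(p-q)$, and the pairs $\sigma_i/(\sigma_i\pm\sigma_j)$ for $i\le r<j\le q$. All are at least $1/2$, and almost surely each pair sums to more than $2$. The projector onto its range is $\mathcal P$.

Matrices with a repeated singular value form a set of codimension at least two [9]. Almost every line $Y+\mathbb RA$ misses this set. On such a line, $t\mapsto\langle A,\Pi_r(Y+tA)\rangle$ is $C^1$, nondecreasing and of linear growth. Integration by parts and the fundamental theorem of calculus give
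$$\mathbb E\langle A,JA\rangle=\mathbb E[\langle A,G\rangle\langle A,\Pi_rY-M\rangle],\tag{4}$$
$$\hat V^{\rm FDIDM}=\frac1\lambda\int_0^\lambda\langle A,J_r(Y+tA)A\rangle\,dt\quad\text{for linear }\psi.\tag{5}$$

Let $R=Y-\Pi_rY$. The matrix $\Pi_rY$ is also a best rank-$r$ approximation to $\Pi_rY+(\sigma_r/\sigma_{r+1})R$. Expanding that statement gives, for every $F$ of rank at most $r$,
$$|F-\Pi_rY|^2\le\|J\|\,\big(|Y-F|^2-|R|^2\big).\tag{6}$$

**Splitting off the signal.** Write $Y-\Pi_{r_0}Y=U\Sigma W^\top$. Here $U\in\mathbb R^{p\times P}$ and $W\in\mathbb R^{q\times Q}$ hold the remaining singular vectors, and $\Sigma$ has diagonal $\tau_i=\sigma_{r_0+i}$. Put $\Sigma_k=\Pi_k\Sigma$. Let $U_1,W_1$ be the first $r_0$ rows of $U,W$, and $U_2,W_2$ the remaining rows. Define
$$\mathcal TF=F_T,\qquad\hat{\mathcal T}F=F-UU^\top FWW^\top,\qquad\Lambda=M-\hat{\mathcal T}M,\qquad\eta=\min(1,2\|G\|/s).$$
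The projectors $\mathcal T$ and $\hat{\mathcal T}$ have rank $d_0=r_0(p+q-r_0)$.

Weyl's inequality gives $\tau_1\le\|G\|$, so $\|U^\top M\|$ and $\|MW\|$ are at most $2\|G\|$. Hence
$$\|U_1\|,\|W_1\|\le\eta,\qquad\|\hat{\mathcal T}-\mathcal T\|\le2\eta,\qquad\|\Lambda\|\le2\eta\|G\|.\tag{7}$$
Since $\Pi_{r_0}Y=\hat{\mathcal T}Y$,
$$\Pi_rY-M=G-R=\mathcal TG+E+U\Sigma_kW^\top,\qquad E=(\hat{\mathcal T}-\mathcal T)G-\Lambda.\tag{8}$$
The matrix $E$ has rank at most $5r_0$, and $\|E\|\le4\eta\|G\|$.

Split $J=J_{\rm s}+J_{\rm n}$, where $J_{\rm s}$ collects the terms of (3) with $\min(i,j)\le r_0$. Both parts are positive semidefinite, and $J_{\rm s}$ has the same range as $\hat{\mathcal T}$. With $J_0=J_k(\Sigma)$,
$$\langle A,J_{\rm n}A\rangle=\langle U^\top AW,J_0(U^\top AW)\rangle,\qquad\|J_{\rm s}-\hat{\mathcal T}\|\le C\eta\ \text{ if }\eta\le\tfrac12.\tag{9}$$
The last bound uses $\sigma_{r_0}\ge s-\|G\|$.

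**Haar matrices.** Let $O,\tilde O$ be independent Haar orthogonal matrices of sizes $P,Q$, and put $Z=O^\top A_{22}\tilde O$. For a fixed matrix $F$ and a symmetric operator $\mathcal K$, second moments of Haar entries give
$$\mathbb E\langle Z,F\rangle^2=\frac{|A_{22}|^2|F|^2}{PQ},\qquad\mathbb E\langle Z,\mathcal KZ\rangle=\frac{|A_{22}|^2\operatorname{tr}\mathcal K}{PQ}.\tag{10}$$
The law of $Y$ is invariant under rotations of its last $P$ rows and last $Q$ columns. Put $A_\perp=A-A_T$. For $F$ and $\mathcal K$ that rotate along with $Y$, it follows that
$$\mathbb E\langle A_\perp,F\rangle^2\le\frac{|A_{22}|^2\,\mathbb E|F|^2}{PQ},\qquad\mathbb E\langle A_\perp,\mathcal KA_\perp\rangle=\frac{|A_{22}|^2\,\mathbb E\operatorname{tr}((I-\mathcal T)\mathcal K)}{PQ}.\tag{11}$$

We use two published facts.

* If $|F|^2=P$, then $\langle O,F\rangle$ is within $2\sqrt3/(P-1)$ of $\mathcal N(0,1)$ in total variation [14].
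* Each component of the orthogonal group satisfies a log-Sobolev inequality with constant $C/P$ in the Frobenius metric [15, Ch. 5].

The second makes $\langle O,F\rangle$ sub-Gaussian with variance proxy $C|F|^2/P$. For $p\asymp q$ large, it also gives
$$\operatorname{Var}\langle Z,\mathcal KZ\rangle\le C|A_{22}|^4\operatorname{tr}(\mathcal K^2)/p^3.\tag{12}$$
Indeed, the gradient in either Haar matrix has norm at most $2|A_{22}||\mathcal KZ|$. Apply the Poincaré inequality on each component, where (10) still holds.

### A.2 Proof of Theorem 1

Use the same $G$ for every $n$, and fix a realization with $\sigma_k(G_{22})>\sigma_{k+1}(G_{22})$. We have $s\asymp\sqrt n$, and the singular subspaces of $M$ converge. For any $G_n\to G$, (7) shows that $M+G_n-\Pi_{r_0}(M+G_n)\to\operatorname{diag}(0,G_{22})$. By (8) and (9),
$$\Pi_r(M+G_n)-M\to G_T+\operatorname{diag}(0,\Pi_kG_{22}),\qquad J_r(M+G_n)\to\mathcal T\oplus J_k(G_{22}).\tag{13}$$

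Let $\varphi_n(F)=\varphi(F\Gamma^{-1/2})$, and let $F_\lambda$ maximize $-\frac12|Y-F|^2+\lambda\varphi_n(F)$ over rank at most $r$. The function $\varphi_n$ is $O(n^{-1/2})$-Lipschitz, so (6) gives $|F_\lambda-F_0|=O(\lambda/\sqrt n)\to0$. In particular, $F_\lambda$ eventually has rank $r$.

By stationarity, $Y+\lambda\nabla\varphi_n(F_\lambda)-F_\lambda$ is orthogonal to the tangent space at $F_\lambda$. Its operator norm is $\sigma_{r+1}+o(1)$, which is below $\sigma_r(F_\lambda)$. Therefore
$$F_\lambda=\Pi_r(Y+\lambda\nabla\varphi_n(F_\lambda)),\qquad F_\lambda-F_0=\lambda\bar J\,\nabla\varphi_n(F_\lambda),$$
where $\bar J$ averages $J_r$ over a segment from $Y$ of vanishing length. Since $\sqrt n\nabla\varphi_n\to A$ uniformly at bounded distance from $M$, (13) gives the joint limit for FDIDM. Letting $\lambda\to0$ first gives it for IIDM. For Remark 1, divide $M+G+\lambda\nabla\varphi_n$ by $\lambda/\sqrt n$ and apply (13) with $A$ in place of $G$.

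The map $\Pi_k$ is odd, so $\mathbb EX_\infty=0$. Independence of the blocks and (10) give $\operatorname{Var}X_\infty=V_\star$. Summing (4) over an orthonormal basis gives
$$\mathbb E\operatorname{tr}J_k(G_{22})=\mathbb E\langle G_{22},\Pi_kG_{22}\rangle=\mathbb E|\Pi_kG_{22}|^2=\kappa PQ.$$
So $\mathbb EV_\infty=V_\star$, again by (10). If $A_{22}\ne0$, the conditional mean of $V_\infty$ given the singular values diverges as the $k$th gap closes. Hence $V_\infty$ is unbounded.

The nonzero eigenvalues of $J$ are at least $1/2$, so (13) also gives convergence of $\mathcal P$. For the delta method, the trace of $J_k$ is thus replaced by its rank $k(P+Q-k)$, which is strictly smaller.

The bootstrap replaces $G$ by $G+G'$, with $G'$ an independent copy. Since $|\Pi_r(M+F)-M|\le2|F|$, dominated convergence applies to its conditional moments. The tangent blocks contribute $|A_T|^2$.

For the remaining block, take $|A_{22}|=1$, and let $w_j$ be the variance of the degree-$j$ Hermite component of $\langle A_{22},\Pi_kG_{22}\rangle$. Only odd degrees occur, and $\sum_jw_j=\kappa<1$. Invariance gives $\mathbb E[\Pi_kG_{22}\otimes G_{22}]=\kappa I$, so $w_1=\kappa^2$. By homogeneity of $\Pi_k$ and Mehler's formula,
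$$\kappa_{\rm B}=2\sum_j(1-2^{-j})w_j\ge\kappa^2+\tfrac74(\kappa-\kappa^2)>\kappa.\qquad\blacksquare$$

### A.3 Two Lemmas

To prove Theorems 2 and 3 we may pass to subsequences. Assume that $q/p\to\gamma\in(0,1]$, that $k/q\to\rho$, and that $k$ is constant or tends to infinity. Put $\bar\eta=\min(1,\sqrt p/s)$. Under either (S) or (W), $\bar\eta/k\to0$.

The eigenvalue distribution of $G^\top G/p$ tends to the Marchenko–Pastur law $\mu$, whose upper edge is $b=(1+\sqrt\gamma)^2$. Also $\|G\|^2/p\to_pb$, with all moments bounded. The Stieltjes transform of $\mu$ gives
$$\mathrm{p.v.}\!\int\frac{x}{x-t}\,\mu(dt)=\frac{x-1+\gamma}{2\gamma}\tag{14}$$
inside the support and at $x=b$; see [1, Chs. 3 and 5].

Let $\nu$ be $\mu$ conditioned on its top fraction $\rho$, with $\nu=\delta_b$ if $\rho=0$. Put $m=\int x\,d\nu$ and $d_{ij}=\tau_i^2/(\tau_i^2-\tau_j^2)$. The first lemma shows that small spectral gaps contribute negligibly.

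**Lemma 1.** *Under (S) or (W), both $\sum_{i\le k}\tau_i^2/(kp)$ and $\operatorname{tr}J_0/(kp)$ tend to $m$ in $L^1$, and $\kappa PQ/(kp)\to m$. For every sequence $L\to\infty$,*
$$\mathbb E\sum_{i\le k<j\le Q}(d_{ij}-L)_+=o(kp),\qquad\mathbb E\operatorname{tr}(J_0-L)_+=o(kp),\qquad\mathbb E\operatorname{tr}J_{\rm s}=d_0+o(kp).$$
*If $k$ is constant, then $\|J\|$ and $\max_{i\le k<j}d_{ij}$ are $o_p(p)$, and $Q^{-1}\sum_{k<j\le Q}d_{ij}\to_p1+\gamma^{-1/2}$ for each $i\le k$.*

*Proof.* Weyl's inequalities give $\sigma_{i+2r_0}(G)\le\tau_i\le\sigma_i(G)$. Hence the empirical law of the top $k$ values $\tau_i^2/p$ tends to $\nu$. The other values, each given mass $1/Q$, tend to $\mu-\rho\nu$. Domination by $\|G\|^2/p$ gives the first $L^1$ limit. The same argument for $G_{22}$ gives the claim about $\kappa$.

Let $D=\sum_{i\le k<j\le Q}d_{ij}$, so that $\operatorname{tr}J_0=k^2+k(P-Q)+2D$. Let $D_L$ be the same sum with each term truncated at a fixed level $L$. By weak convergence and boundedness, $D_L/(kp)$ converges in $L^1$ to a constant. As $L\uparrow\infty$, these constants increase to
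$$\gamma\iint\frac{x}{x-t}\,(\mu-\rho\nu)(dt)\,\nu(dx)=\frac{m-1+\gamma-\gamma\rho}{2}=:\ell.$$
For $\rho=0$ this equality is (14), and for $\rho=1$ both sides vanish. Otherwise, integrate (14) against $\nu$ and use $\mathrm{p.v.}\!\iint x(x-t)^{-1}d\nu\,d\nu=1/2$. That identity follows by symmetrizing the truncated integrals, which converge in $L^2$ because $\nu$ has bounded density.

Stein's identity supplies a matching upper bound. We have $\langle G,U\Sigma_kW^\top\rangle=\sum_{i\le k}\tau_i^2-\langle\Lambda,U\Sigma_kW^\top\rangle$, and both $E$ and $\Lambda$ have bounded rank. So (4), (7) and (8) give
$$\mathbb E\operatorname{tr}J_0+\mathbb E(\operatorname{tr}J_{\rm s}-d_0)=\mathbb E\sum_{i\le k}\tau_i^2+O(\bar\eta p)=(m+o(1))kp.$$
Since $\operatorname{tr}J_{\rm s}\ge d_0$, we obtain $\limsup\mathbb ED/(kp)\le\ell$. Therefore
$$\lim_{L\to\infty}\limsup_p\ \mathbb E(D-D_L)/(kp)=0.$$
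This proves the first tail bound and the claims about $\operatorname{tr}J_0$ and $\operatorname{tr}J_{\rm s}$. The second tail bound follows from $\tau_i/(\tau_i-\tau_j)\le2d_{ij}$.

For constant $k$, take $L=\sqrt p$ to bound the maximum, and note that $\|J\|\le2d_{k,k+1}$. The last limit follows from the same truncation and (14) at $x=b$. $\blacksquare$

**Lemma 2.** *Let $g_0,g_j,h_j$ be finitely many independent standard normals. Let $\alpha_0,\alpha_j$ be real numbers, not all zero, and let $\omega\in[0,1]$. Put*
$$X=\alpha_0g_0+\sum_{j\ge1}\alpha_jg_jh_j,\qquad V=\alpha_0^2+\sum_{j\ge1}\alpha_j^2\big(\omega h_j^2+(1-\omega)g_j^2\big).$$
*Then $\mathbb P(X^2\le z^2V)\ge2\Phi(z)-1$ for every $z>0$.*

*Proof.* We first show that, for any such pair, $\Psi(u)=\mathbb P(X^2/z^2-V\le u)$ is concave on $[0,\infty)$. Given the $h_j$, the variable $X^2/z^2-V$ is a quadratic form in $(g_0,g_1,\dots)$ minus a nonnegative constant. The form is a square minus a positive semidefinite form, so it has at most one positive eigenvalue.

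If it has none, the conditional probability is one for all $u\ge0$. Otherwise it equals $\mathbb P(a\chi_1^2\le u+N)$, where $a>0$ and $N\ge0$ is independent of $\chi_1^2$. This is concave in $u\geq 0$ because the $\chi_1^2$ density decreases.

Now put $\vartheta=4\omega(1-\omega)$. For real $t$ and imaginary $\zeta$, Gaussian integration gives
$$\mathbb Ee^{itX-\zeta V}=e^{-\alpha_0^2(t^2/2+\zeta)}\prod_{j\ge1}\big[1+\alpha_j^2(t^2+2\zeta)+\vartheta\alpha_j^4\zeta^2\big]^{-1/2}.$$
Write $\mathbb E_\vartheta$ for expectation under this law. Write $\mathbb E_\vartheta^{(j)}$ when two more independent terms with coefficient $\alpha_j$ are included, which changes the $j$th exponent to $-3/2$. Differentiating in $\vartheta$ shows that
$$\mathbb E_\vartheta f-\mathbb E_0f=-\frac12\sum_{j\ge1}\alpha_j^4\int_0^\vartheta\mathbb E_{\vartheta'}^{(j)}[\partial_v^2f]\,d\vartheta'$$
for $f(x,v)=e^{itx-\zeta v}$. Fourier inversion and a cutoff extend this to all smooth $f$ with $f,\partial_vf,\partial_v^2f$ bounded.

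Take $f(x,v)=\mathbb P(x^2/z^2-v\le\epsilon)$, where $\epsilon$ has a smooth density supported in $[\delta,2\delta]$. Under each law on the right, $\mathbb Ef(X,V+u)=\mathbb E\Psi(u+\epsilon)$ is concave near $u=0$. Thus $\mathbb E_\vartheta f\ge\mathbb E_0f$, and we let $\delta\to0$. At $\vartheta=0$ we may take $\omega=1$, and then $X/\sqrt V$ is standard normal given the $h_j$. $\blacksquare$

### A.4 Proof of Theorems 2 and 3

Scale $A$ so that $V_\star=1$. Then $|A_T|\le1$, and $|A_{22}|^2=O(p/k)$ because $\kappa\ge k/Q$. Write $X=\hat\psi-\psi_0$ and $V=V(Y)=\langle A,JA\rangle$.

Take polar decompositions $U_2=OH$ and $W_2=\tilde O\tilde H$. Put $K=O^\top G_{21}$ and $\tilde K=\tilde O^\top G_{12}^\top$. Applying independent Haar rotations to the last $P$ rows and last $Q$ columns preserves the law of $Y$. We may therefore assume that $O,\tilde O$ are independent Haar matrices, independent of
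$$\mathcal I=(\Sigma,U_1,W_1,H,\tilde H,K,\tilde K,G_{11}).$$

**Step 1: $\mathbb E\langle A_T,R\rangle^2\to0$.** We have $R_{21}=OH(\Sigma-\Sigma_k)W_1^\top$. Averaging over $O$ gives
$$\mathbb E\langle A_{21},R_{21}\rangle^2\le|A_{21}|^2\,\mathbb E[\eta^2\|G\|^2]/P\le C\bar\eta^2|A_{21}|^2\to0.$$
The block $R_{12}$ is symmetric to this one. Under (W), also $\mathbb E\langle A_{11},R_{11}\rangle^2\le Cp|A_{11}|^2\to0$.

Under (S), condition on $\mathcal F=(\Pi_{r_0}Y,\Sigma)$. Let $\mathbb E^0$ denote the law under which $U,W$ are independent uniform orthonormal bases of their spans. The density of $Y$ relative to a standard Gaussian matrix is proportional to $e^{\langle M,Y\rangle}$. So the true conditional law has density
$$\pi=e^\xi/\mathbb E^0e^\xi,\qquad\xi=\langle\Lambda,U\Sigma W^\top\rangle.$$
Under $\mathbb E^0$, the variables $\xi$ and $\langle A_{11},R_{11}\rangle$ are centered and sub-Gaussian. Their variance proxies are the $\mathcal F$-measurable quantities
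$$v_1=C|\Lambda|^2\tau_1^2/p,\qquad v_2=C|U_1^\top A_{11}W_1|^2\tau_1^2/p.$$
As $\mathbb E^0e^\xi\ge1$, the relative entropy of $\pi$ is at most $\log\mathbb E^0\pi^2\le2v_1$. Apply the entropy inequality $\mathbb E^0[\pi f]\le\mathbb E^0[\pi\log\pi]+\log\mathbb E^0e^f$ to $f=\langle A_{11},R_{11}\rangle^2/(4v_2)$. It bounds the conditional second moment by $Cv_2(1+v_1)$. By (7), for every $s$,
$$\mathbb E\langle A_{11},R_{11}\rangle^2\le C|A_{11}|^2\big(p^2/s^4+p^4/s^6\big).\tag{15}$$
This tends to zero under (S).

**Step 2: reduction to Haar matrices.** We claim that
$$X=\langle A_T,G\rangle+\langle Z,\Sigma_k\rangle+o_p(1),\qquad V=|A_T|^2+\langle Z,J_0Z\rangle+o_p(1).\tag{$*$}$$

Consider $A_T$ first. Step 1 and (4) give $\mathbb E\langle A_T,JA_T\rangle=|A_T|^2+o(1)$. Under (S), (7) and (9) give $\langle A_T,J_{\rm s}A_T\rangle=|A_T|^2+o_p(1)$. This variable is nonnegative, so its mean is at least $|A_T|^2-o(1)$. Hence $\langle A_T,J_{\rm n}A_T\rangle=o_p(1)$. Under (W), both conclusions hold because $|A_T|\to0$.

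Next consider $A_\perp$. By (11), $\mathbb E\langle A_\perp,E\rangle^2=O(\bar\eta^2/k)\to0$. Also $\langle A_\perp,J_{\rm s}A_\perp\rangle=o_p(1)$. Under (W), this follows from (11) and $\mathbb E\operatorname{tr}J_{\rm s}=o(kp)$. Under (S), the bound $\operatorname{tr}((I-\mathcal T)\hat{\mathcal T})\le4\eta^2d_0$ and (11) give $|\hat{\mathcal T}A_\perp|=o_p(1)$, and (9) applies.

Finally, $U^\top A_\perp W=HZ\tilde H=Z+\mathcal EZ$. Since $H^2=I-U_1^\top U_1$, and likewise for $\tilde H$, the symmetric operator $\mathcal E$ satisfies
$$\|\mathcal E\|\le2\eta,\qquad\operatorname{rank}\mathcal E\le r_0(p+q),\qquad|\mathcal E\Sigma_k|\le C\eta\tau_1.$$
By Lemma 1, $\operatorname{tr}(\mathcal EJ_0\mathcal E)=o_p(kp)$. Under (S), bound it by $4\eta^2\operatorname{tr}J_0$. Under (W), bound it by $C\sqrt k\,p+4\operatorname{tr}(J_0-\sqrt k)_+$.

Applying (10) given $\mathcal I$ now shows that $\langle\mathcal EZ,\Sigma_k\rangle$ and $\langle\mathcal EZ,J_0\mathcal EZ\rangle$ are $o_p(1)$, while $\langle Z,J_0Z\rangle=O_p(1)$. Equations (8) and (9), with Cauchy–Schwarz for the cross terms, prove $(*)$.

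Let $\mathcal P_0$ project onto the range of $J_0$. Since $\hat{\mathcal T}\preceq2J_{\rm s}$ and $\mathcal P_0\preceq2J_0$, the same bounds give $\hat V^{\rm Delta}=|A_T|^2+\langle Z,\mathcal P_0Z\rangle+o_p(1)$.

**Step 3: growing surplus.** Let $k\to\infty$, and condition on $\mathcal I$. Split $J_0=\min(J_0,\sqrt k)+(J_0-\sqrt k)_+$. The second part contributes $o_p(1)$ by (10) and Lemma 1. The first has variance $O_p(k^{-1/2})$ by (12). Thus $\langle Z,J_0Z\rangle=\kappa|A_{22}|^2+o_p(1)$, and $V\to_p1$. Likewise $\langle Z,\mathcal P_0Z\rangle=\kappa_{\rm D}|A_{22}|^2+o_p(1)$.

By $(*)$,
$$X=\langle A_{11},G_{11}\rangle+\langle A_{12},G_{12}\rangle+\langle O,\Xi\rangle+o_p(1),\qquad\Xi=A_{21}K^\top+A_{22}\tilde O\Sigma_k^\top.$$
We compute the three terms of $|\Xi|^2/P$.

* The first square is $|A_{21}|^2+o_p(1)$, because $K^\top K/P\to_pI$.
* The second square is $|Z\Sigma_k^\top|^2/P=\kappa|A_{22}|^2+o_p(1)$, by (10), (12) and Lemma 1.
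* The cross term has conditional second moment $4|A_{22}^\top A_{21}K^\top\Sigma_k|^2/(QP^2)=O_p(1/k)$.

The blocks $G_{11},G_{12}$ are determined by $(\mathcal I,\tilde O)$. The normal approximation of [14], applied given these variables, makes $\langle O,\Xi\rangle$ asymptotically normal and independent of them. The variances sum to one, so $X\rightsquigarrow\mathcal N(0,1)$. This proves (2) for IIDM.

**Step 4: constant surplus.** Here (S) holds, and $\tau_i^2/p\to_pb$ for $i\le k$. Let $o_i,\tilde o_i$ be the columns of $O,\tilde O$, and expand $\langle Z,J_0Z\rangle$ by (3). The terms with $i,j\le k$ are $O_p(1/p)$.

Condition on $\mathcal I$ and the first $k$ columns of $O$ and $\tilde O$. For each $i\le k$, the vectors $(Z_{ij})_{j>k}$ and $(Z_{ji})_{j>k}$ are independent and uniform on spheres. Their squared radii are $|A_{22}^\top o_i|^2+o_p(1)$ and $|A_{22}\tilde o_i|^2+o_p(1)$, both $O_p(1)$.

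The $i$th sum in (3) thus has conditional variance $O_p(p^{-2}\sum_jd_{ij}^2)$, which is $o_p(1)$ by Lemma 1. Taking its conditional mean, with $d_{ij}=1$ for $j>Q$, gives
$$V=|A_T|^2+\sum_{i\le k}\Big[(1+\gamma^{-1/2})|A_{22}^\top o_i|^2+(1+\gamma^{1/2})|A_{22}\tilde o_i|^2\Big]+o_p(1).\tag{$**$}$$

We next separate these columns from $G_{21}$. The singular vector equation and (7) give $|G_{22}^\top o_i|\ge\tau_i-C\eta\|G\|$. On the other hand,
$$|G_{21}^\top o_i|^2+|G_{22}^\top o_i|^2\le\|G\|^2.$$
Both $\tau_i^2/p$ and $\|G\|^2/p$ tend to $b$, so $|K^\top e_i|=|G_{21}^\top o_i|=o_p(\sqrt p)$.

The $\mathcal I$-measurable matrix $F=[\sqrt Pe_1,\dots,\sqrt Pe_k,K]$ therefore satisfies $F^\top F/P\to_pI_r$. Let $\mathbf g$ be an independent $P\times r$ standard Gaussian matrix. Jointly with $\mathcal I$, the matrix $OF$ has the law of
$$\mathbf g(\mathbf g^\top\mathbf g)^{-1/2}(F^\top F)^{1/2}=\mathbf g(I_r+o_p(1)).$$
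The same construction applies independently to $\tilde O$.

Substitute into $(*)$ and $(**)$. Put $\bar A=\sqrt{bp/(PQ)}\,A_{22}$, so that $|\bar A|=O(1)$, and put $\omega=1/(1+\sqrt\gamma)$. Up to $o_p(1)$, the pair $(X,V)$ has the law of
$$X^\circ=|A_T|g_0+\sum_{i\le k}g_i^\top\bar Ah_i,\qquad V^\circ=|A_T|^2+\sum_{i\le k}\big[\omega|\bar Ah_i|^2+(1-\omega)|\bar A^\top g_i|^2\big],\tag{16}$$
where $g_0\in\mathbb R$, $g_i\in\mathbb R^P$ and $h_i\in\mathbb R^Q$ are independent and standard Gaussian. In the singular bases of $\bar A$, this is the pair in Lemma 2.

We have $\mathbb EV^\circ\to1$, and $V^\circ/\mathbb EV^\circ$ is a convex combination of $1$ and $\chi_1^2$ variables. Jensen's inequality bounds its moment of order $-1/4$, so $1/V^\circ=O_p(1)$. The $o_p(1)$ errors therefore remain negligible after studentizing. Applying Lemma 2 at $z-\delta$ and letting $\delta\to0$ proves the coverage bound for IIDM.

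**Step 5: finite differences.** The law of $Y+tA$ has density $\exp(t\langle A,G\rangle-t^2|A|^2/2)$ relative to that of $Y$. For $0\le t\le\lambda$, the quantity $t|A|$ is bounded.

Suppose $k\to\infty$. Invariance under sign changes of the last $P$ rows and last $Q$ columns gives $\mathbb E\langle A_T,JA_\perp\rangle=0$. Step 2, (11) and Lemma 1 then give $\mathbb EV\le1+o(1)$. Since $V\ge0$ and $V\to_p1$, we get $\mathbb E|V-1|\to0$. For fixed $L$, a change of measure gives
$$\sup_{t\le\lambda}\ \mathbb E\big[|V(Y+tA)-1|\,\mathbf 1\{|\langle A,G\rangle|\le L|A|\}\big]\le C_L\,\mathbb E|V-1|\to0.$$
Use (5) and let $L\to\infty$. This gives $\hat V^{\rm FDIDM}\to_p1$.

Suppose $k$ is constant. It suffices to show $\hat V^{\rm FDIDM}\ge V-o_p(1)$. Let $\mathsf C,\mathsf R$ project onto the column and row spaces of $\Pi_rY$, and define
$$V^\dagger(Y)=|A_T|^2+(1+\gamma^{-1/2})|\mathsf CA_\perp|^2+(1+\gamma^{1/2})|A_\perp\mathsf R|^2.$$
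We have $|\hat{\mathcal T}A_\perp|=o_p(1)$. Averaging over $O$ gives $|A_{22}^\top O(H-I)e_i|=o_p(1)$, and similarly on the right. So $(**)$ says that $V-V^\dagger=o_p(1)$. The densities above have bounded second moments, so the same holds at $Y+tA$, with probability bounds uniform in $t\le\lambda$.

We need only consider the event $\{\hat V^{\rm FDIDM}\le V\}$. There, (6) and monotonicity of $\hat\psi(\cdot)$ give, for all $t\le\lambda$,
$$|\Pi_r(Y+tA)-\Pi_rY|^2\le2\|J\|\,t\,(\hat\psi(t)-\hat\psi)\le2\|J\|\lambda^2V=o_p(p\lambda^2).$$
For rank-$r$ matrices $F,F'$, the column projectors differ in norm by at most $\|F-F'\|/\sigma_r(F)$, and so do the row projectors. Since $\sigma_r\asymp\sqrt p$, they move here by $o_p(\lambda)$. Hence $V^\dagger$ moves by $o_p(1)$, uniformly in $t$.

On this event, therefore, $V(Y+tA)\ge V-o_p(1)$ outside a set of $t$ of relative measure $o_p(1)$. The integrand in (5) is nonnegative, which completes the proof. $\blacksquare$

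### A.5 Proof of Theorem 4

**(a)** Use the conditional laws of Step 1. Here
$$X=G_{11}-R_{11},\qquad sR_{11}=\sum_{j>k}\xi_j,\qquad\xi=\sum_j\xi_j,\qquad\xi_j=s\tau_j(U_1)_j(W_1)_j.$$
The number $|U_1|$ is the norm of the last $P$ coordinates of the top left singular vector of $Y$. The singular vector equation and (7) show that it is $(1+o_p(1))\sqrt p/s$. The same holds for $|W_1|$.

Under $\mathbb E^0$, the directions of $U_1$ and $W_1$ are independent and uniform. Represent them as normalized Gaussian vectors. With probability at least $1-e^{-cp}$, at least $cp$ indices $j\in(p/4,p/2)$ satisfy $|(U_1)_j(W_1)_j|\ge c|U_1||W_1|/p$.

Since $\log\mathbb E^0\pi^2\le2v_1=o_p(p)$, Cauchy–Schwarz shows that this event also has true probability tending to one. With probability tending to one, these indices have $\tau_j\ge c\sqrt p$, and hence $|\xi_j|\ge c\sqrt p/s$.

Given $\mathcal F$ and all the $|\xi_j|$, the signs of the $\xi_j$ are independent with means $\tanh|\xi_j|$. So, with probability tending to one, $sR_{11}$ has conditional mean
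$$\sum_{j>k}|\xi_j|\tanh|\xi_j|\ge cp^2/s^2\to\infty.$$
Its conditional variance is at most this mean, since $x\operatorname{sech}^2x\le\tanh x$ for $x\ge0$. Chebyshev's inequality gives $R_{11}\ge cp^2/s^3$ with probability tending to one.

By (4) and (15), $\mathbb EV=1-\mathbb E[G_{11}R_{11}]=O(p^2/s^3)$. As $p^2/s^3\to\infty$, it follows that $|X|/\sqrt V\to_p\infty$.

**(b)** Put $a=3/\sqrt2$ and $A=s(e_2+ae_1/s)(e_2+ae_1/s)^\top$. Let $g,h$ be the $(2,1)$ and $(1,2)$ entries of $G$, and let $s\to\infty$.

By (8), the $(1,1)$, $(2,1)$ and $(1,2)$ entries of $\Pi_1Y$ are $s+O(1)$, $g+o(1)$ and $h+o(1)$. Its rank is one, so its $(2,2)$ entry is $(gh+o(1))/s$. With $u,w$ its singular vectors, (9) gives
$$X\to(a+g)(a+h)-a^2,\qquad V=(1+o(1))\big(|Aw|^2+|A^\top u|^2-(u^\top Aw)^2\big)\to(a+g)^2+(a+h)^2.$$

Let $x=(2a+g+h)/\sqrt2\sim\mathcal N(3,1)$. In the limit $X=x^2-(V+9)/2$, so
$$X+z\sqrt V\le x^2-(9-z^2)/2.$$
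At the 95% level, the right side is negative whenever $|x|<1.6$. The limiting probability of missing $\psi_0$ is therefore at least $\Phi(-1.4)-\Phi(-4.6)>0.08$. $\blacksquare$
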